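\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Pt}{\mathrm{Pt}}
\newcommand{\Code}{\mathrm{Code}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Suc}{\mathrm{Suc}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Inj}{\mathrm{Inj}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\TM}{\mathbf{TM}}

\begin{document}
\title{From Canonical Models to Frames: The Extent of Strong Completeness in Two-Sorted Term-Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achen's Canonical Class Theorem concerns strong completeness of normal term-modal logics with respect to classes of models. We determine when the models can be replaced by frames. Domains are constant, the language has equality and infinitely many relation symbols of every arity, and a frame leaves the domain of objects unrestricted. We show that the logic of any class of countable frames is strongly complete if and only if the class of all its frames is elementary, and that it is $\Pi^0_2$-hard otherwise. So every recursively axiomatized logic that is weakly complete for a class of countable frames is strongly complete. For term-modal versions of propositional logics above $\mathbf{K4}$, weak completeness implies strong completeness and elementarity with no assumption of countability or effectiveness. For arbitrary logics we give an exact criterion in terms of compactness. With uncountable frames, we obtain a system with finitely many axiom schemas that is strongly complete but is not the logic of any elementary class, and a recursively enumerable logic that is weakly but not strongly complete.
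\end{abstract}

\tableofcontents

\section{Introduction}

Hintikka \cite{Hin} asked when a body of statements about knowledge is \emph{defensible}. One answer is that no contradiction follows from it by the accepted principles of knowledge. Another is that all of it can be true at once in a system of possible worlds that obeys those principles. Suppose, for example, that we accept exactly the principles that hold whenever there are finitely many agents. The statements ``there are at least $n$ agents'', for $n=1,2,\dots$, are then jointly defensible in the first sense but not in the second. A logic for which the two answers always agree is \emph{strongly complete} with respect to its frames. It is \emph{weakly} complete if they agree on finite sets of statements.

In term-modal logic \cite{FTV} the agents belong to the domain of quantification, so that $\forall xK_x\phi$ is a formula. Achen \cite{Achen} develops a two-sorted version with non-rigid terms. His main result, the Canonical Class Theorem, says that every normal logic is strongly complete with respect to its canonical \emph{models}. He derives completeness with respect to \emph{frames} for the versions of $\mathbf K$ and $\mathbf{K4}$. The system was taken up in \cite{LAR}. Sawasaki \cite{Saw} has since shown that the axioms, as given there, miss the valid formula $x=c\to(P(x)\to P(c))$, so we begin by amending them.

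The purpose of this paper is to settle the passage from models to frames. Call a class \emph{elementary} if it is defined by a set of first-order sentences. With the conventions of Sections 2--4, in particular that frames do not restrict the objects, we prove the following.
\begin{enumerate}
\item A normal logic is strongly complete iff it is weakly complete and its pointed frames form a countably compact class (Theorem \ref{t:criterion}).
\item Let $\Lambda$ be the logic of a class of countable frames or, more generally, a weakly complete logic with the countable domain property of Definition \ref{d:cdp}. Then $\Lambda$ is strongly complete iff its frames form an elementary class, and both hold whenever $\Lambda$ is recursively enumerable (Theorem \ref{t:main}, the main result).
\item If the term-modal version of a propositional logic above $\mathbf{K4}$ is weakly complete, then it is strongly complete and its frames form an elementary class (Theorem \ref{t:k4}).
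\item Without the countable domain property, strong completeness need not imply elementarity, even for finitely many axiom schemas (Theorem \ref{t:cof}). Nor need a weakly complete, recursively enumerable logic be strongly complete (Theorem \ref{t:far}).
\end{enumerate}

Earlier general completeness results for constant domains start from a condition on frames, such as a universal first-order condition \cite{TO}. Cresswell \cite{Cre} showed that a first-order condition does not guarantee completeness of the obvious axioms. The closest result in the converse direction is Shimura's \cite{Shi}: if $L\supseteq\mathbf{S4}$ is a subframe logic whose quantified version with the Barcan formula is complete, then $L$ has the finite embedding property. Theorem \ref{t:k4} treats all $L\supseteq\mathbf{K4}$, in our language with equality. Superintuitionistic predicate logics that are weakly but not strongly complete were found by Takano and by Skvortsov; see \cite{Skv}. Rybakov and Shkatov \cite{RS} constructed a recursively enumerable, complete predicate modal logic that is not determined by any class defined by a \emph{single} first-order sentence. They noted that the same question can be asked for \emph{sets} of sentences. We answer it in their own semantics in Corollary \ref{c:rs}.

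\subsection{A Brief Survey of the Proof}

A unary predicate can be used to let objects serve as names of worlds. This places a copy of the frame inside the domain, where first-order sentences can speak about it. Zoghifard and Pourmahdian \cite[proof of Theorem 2.16]{ZP} use this device to prove a Goldblatt--Thomason theorem for classes already assumed elementary. Lemmas \ref{l:enc} and \ref{l:dec} give a version of bounded modal depth with auxiliary sorts.

In Lemma \ref{l:sep} we carry out the argument of Lindstr\"om's theorems \cite{Lin} on this copy. (The Lindstr\"om theorems of \cite{ZP} concern a different matter, expressive power over models.) If some theorem of $\Lambda$ does not follow from a first-order property of the frames of $\Lambda$, then $\Lambda$ can force a set to be finite without bounding its size. This rules out both strong completeness and recursive enumerability. Theorem \ref{t:k4} needs another argument, in which a falsifying valuation is recorded at a single world, where the propositional axioms cannot use it.

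\section{The Language and Syntax}

\begin{defn}{[Language]}
There are two sorts, agents and objects, with countably infinitely many variables of each. The signature is countable and effectively given. It contains sorted constants and function symbols (possibly none), and infinitely many relation symbols for each nonempty finite sequence of sorts. Terms are formed as usual, and formulas by
\[
\phi::=s=t\mid Q(t_1,\dots,t_k)\mid\neg\phi\mid\phi\to\phi\mid\forall x\phi\mid K_t\phi .
\]
The two sides of an equation have the same sort, and the index of $K_t$ is an agent term. The variables of $t$ are free in $K_t\phi$.
\end{defn}

Substitution respects sorts and renames bound variables when necessary. Put $\dia t\phi:=\neg K_t\neg\phi$ and $\Box\phi:=\forall aK_a\phi$, where $a$ is a fresh agent variable. Further, $\Diamond\phi:=\neg\Box\neg\phi$ and $\Box^{\le d}\phi:=\bigwedge_{k\le d}\Box^k\phi$. The \emph{depth} of a formula is its maximal nesting of modal operators.

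\section{Semantics}

\begin{defn}{[Frame and Model]}
A \emph{frame} is a triple $F=(W,A,R)$, where $W$ and $A$ are nonempty sets of worlds and agents and $R_a\subseteq W\times W$ for each $a\in A$. It is \emph{countable} if $W$ and $A$ are finite or countably infinite. A \emph{model} on $F$ adds a nonempty set $O$ of objects and, for each world, an interpretation of the signature over $(A,O)$. We also call it a model on $(F,O)$.
\end{defn}

The frames of \cite{Achen} are our pairs $(F,O)$ with $A$ of a fixed finite size. The classes considered there put no condition on $O$, and we have built this into the definition.

\subsection{Truth}

A valuation $g$ is any sort-respecting map from variables to $A\mathbin{\dot\cup}O$. Terms and atomic formulas are evaluated using the interpretation at the current world, equality is identity, and quantifiers range over $A$ or $O$. Finally,
\[
M,w\models_gK_t\phi\quad\text{iff}\quad M,u\models_g\phi\text{ for all }u\text{ with }wR_au,\text{ where }a=t^{w,g}.
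\]
Distances and generated subframes refer to the relation $\bigcup_aR_a$.

A model is also a three-sorted first-order structure, in which each symbol has an extra argument for a world. The truth clauses define the \emph{standard translation} of formulas into its language.

\subsection{Validity}

Write $(F,O)\models\phi$ if $\phi$ is true at all worlds of all models on $(F,O)$ under all valuations. Write $F\models\phi$ if this holds for every $O$. For a class $\mathcal C$ of frames and a set $\Lambda$ of formulas, let
\[
\Log(\mathcal C)=\{\phi:F\models\phi\text{ for all }F\in\mathcal C\},\qquad
\Fr(\Lambda)=\{F:F\models\Lambda\}.
\]
Let $\Pt(\Lambda)$ be the class of pointed frames $(F,w)$ such that $\Lambda$ is true at $w$ in every model on $F$ under every valuation. Pointed frames are structures for the vocabulary $\tau_0$ with sorts $W,A$, a ternary relation $R$, and a constant $r$ of sort $W$. A class of frames is \emph{elementary} if it is defined by a set of first-order $\tau_0$-sentences not containing $r$.

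\section{An Axiomatic System}

\begin{defn}{[Normality]}
A \emph{normal logic} contains all instances of tautologies and of the following schemas, where $x,y,z$ are variables and $s,t$ are terms:
\[
\begin{array}{lll}
(\boldsymbol\forall)&\forall x\phi\to\phi(y/x)\\
(\mathbf{Id})&t=t\\
(\mathbf{PS})&x=y\to(\phi(x/z)\to\phi(y/z))\\
(\mathbf K)&K_t(\phi\to\psi)\to(K_t\phi\to K_t\psi)\\
(\mathbf{BF})&\forall xK_t\phi\to K_t\forall x\phi&x\text{ not in }t\\
(\mathbf{KNI})&x\ne y\to K_t(x\ne y)\\
(\mathbf{At})&s=t\to(\phi(s/z)\to\phi(t/z))&\phi\text{ atomic}\\
(\mathbf{Ex})&\exists x(x=t)&x\text{ not in }t\\
(\mathbf{Ix})&x=t\to(K_t\phi\leftrightarrow K_x\phi).
\end{array}
\]
It is closed under modus ponens, under passing from $\phi$ to $K_t\phi$, and under passing from $\phi\to\psi$ to $\phi\to\forall x\psi$ when $x$ is not free in $\phi$. A set $\Gamma$ is \emph{$\Lambda$-consistent} if $\neg\bigwedge\Gamma_0\notin\Lambda$ for all finite $\Gamma_0\subseteq\Gamma$.
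\end{defn}

The last three schemas amend the system of \cite{Achen}; a restriction like that in $\mathbf{At}$ appears in \cite[p.~90]{FHMV}. All the schemas are valid, and the rules preserve truth throughout a model under all valuations. The number of agents may be fixed by adding the sentence $\mathbf N_n$, ``there are exactly $n$ agents''.

We first record the Canonical Class Theorem for these axioms. The method is the standard one of \cite{HC,Achen}.

\begin{prop}\label{p:can}\emph{[Canonical Models]}
Let $\Lambda$ be normal. Every $\Lambda$-consistent set $\Gamma$ is satisfiable in a model with countable $A$ and $O$ in which $\Lambda$ is true everywhere under all valuations.
\end{prop}

\begin{proof}
Call a maximal consistent set a \emph{Henkin set} if for every formula $\forall y\lambda$ it contains $\lambda(z/y)\to\forall y\lambda$ for some variable $z$. After renaming, infinitely many variables of each sort are absent from $\Gamma$, so $\Gamma$ extends to a Henkin set $w_0$.

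The worlds are the Henkin sets containing the same equations between variables as $w_0$. Agents and objects are the classes $[x]$ of variables under these equations. Put $wR_{[x]}u$ iff $\{\phi:K_x\phi\in w\}\subseteq u$; this is well defined by $\mathbf{Ix}$. Let $Q$ hold of $[\bar x]$ at $w$ iff $Q(\bar x)\in w$. Let $f^w([\bar x])=[y]$ iff $(y=f(\bar x))\in w$, and treat constants likewise. By $\mathbf{Id}$, $\mathbf{At}$ and $\mathbf{Ex}$ these are well defined. Under the valuation $x\mapsto[x]$, induction on terms shows that $t$ has value $[x]$ at $w$ iff $(x=t)\in w$.

Suppose $\dia x\psi\in w$. Given $\forall y\lambda$ and a fresh $z$, the formula $\psi$ provably implies $\exists z(\psi\wedge(\lambda(z/y)\to\forall y\lambda))$. By $\mathbf K$, $\mathbf{BF}$ and the Henkin property of $w$, there is a variable $z'$ with
\[
\dia x\big(\psi\wedge(\lambda(z'/y)\to\forall y\lambda)\big)\in w.
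\]
Repeat this for all formulas $\forall y\lambda$ in turn, obtaining increasingly long conjunctions $\psi_m$ with $\dia x\psi_m\in w$. Then $\{\psi_m:m<\omega\}\cup\{\phi:K_x\phi\in w\}$ is consistent, and any maximal consistent extension $u$ is a Henkin set. It has the same equations between variables as $w$, by $\mathbf{KNI}$ and the consequence $y=z\to K_x(y=z)$ of $\mathbf{PS}$. Thus $u$ is a world, $wR_{[x]}u$ and $\psi\in u$.

Induction on formulas now shows that truth under $x\mapsto[x]$ is membership. In the modal step, $\mathbf{Ix}$ reduces $K_t$ to $K_x$ for some $x$ with $(x=t)\in w$. Every world contains the universal closures of the members of $\Lambda$, which gives the last assertion.
\end{proof}

\begin{defn}\label{d:cdp}{[Completeness]}
Let $\Lambda$ be normal.
\begin{enumerate}
\item $\Lambda$ is \emph{(weakly) complete} if $\Lambda=\Log(\mathcal C)$ for some class $\mathcal C$ of frames, equivalently for $\mathcal C=\Fr(\Lambda)$.
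\item $\Lambda$ is \emph{strongly complete for} $\mathcal C\subseteq\Fr(\Lambda)$ if each $\Lambda$-consistent set is satisfiable on a frame in $\mathcal C$. If no class is mentioned, $\mathcal C=\Fr(\Lambda)$.
\item $\Lambda$ is \emph{canonical} if $(F,O)\models\Lambda$ for the pairs $(F,O)$ underlying the models just constructed.
\item $\Lambda$ has the \emph{countable domain property} if each $\phi\notin\Lambda$ fails in a model on some $(F,O)\models\Lambda$ with $A$ and $O$ countable. The set of worlds may have any size.
\end{enumerate}
\end{defn}

\begin{prop}\label{p:el}\emph{[Elementary Classes]}
If $\mathcal C$ is elementary, then $\Log(\mathcal C)$ is strongly complete for the countable members of $\mathcal C$. Logics of elementary classes, logics of classes of countable frames, and canonical logics all have the countable domain property.
\end{prop}

\begin{proof}
A $\Log(\mathcal C)$-consistent set is finitely satisfiable on $\mathcal C$. If $\mathcal C$ is elementary, compactness and the L\"owenheim--Skolem theorem, applied to the standard translation, give a model on a frame in $\mathcal C$ with all three sorts countable. A countermodel on a countable frame has a countable elementary submodel with the same frame. For canonical logics use Proposition \ref{p:can}.
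\end{proof}

\section{Three Handy Lemmas}

Let $\tau\supseteq\tau_0$ be a countable many-sorted vocabulary. We replace its function symbols and its constants other than $r$ by their graphs. The assertions that these are graphs of functions, and that the sorts are nonempty, are understood to be included in the sentence or theory under discussion.

Reserve a unary predicate $P$ of objects. Represent the sort $A$ by the agents, and every other sort $s$ of $\tau$ by a unary predicate $U_s$ of objects. Represent the relation symbols of $\tau$ by further distinct relation symbols, writing $E$ for the one that represents $R$. For a $\tau$-sentence $\sigma$ put
\[
\sigma^{\#}:=\exists r\,(P(r)\wedge\sigma'),
\]
where $\sigma'$ results from $\sigma$ by making these replacements, relativizing quantifiers to the predicates $U_s$, and reading $r$ as an object variable. No modal operator occurs in $\sigma^\#$.

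\begin{defn}{[Coding]}
Let $\pi$ be the conjunction of $\exists!xP(x)$ and the universal closures of
\begin{gather*}
P(x)\to\big(E(a,x,y)\leftrightarrow\dia aP(y)\big),\\
E(a,x,y)\to\Box E(a,x,y),\qquad\neg E(a,x,y)\to\Box\neg E(a,x,y).
\end{gather*}
Let $\Code_d$ be the conjunction of $\Box^{\le d}\pi$ and the universal closures of
\[
P(x)\to U_W(x),\qquad E(a,x,y)\to U_W(x)\wedge U_W(y).
\]
\end{defn}

If $\Code_d$ holds at a world $h$, the interpretations at $h$ of the representing symbols form a $\tau$-structure, with $r$ the unique object satisfying $P$. We call it the structure \emph{read at} $h$. It satisfies $\sigma$ iff $\sigma^\#$ holds at $h$.

\begin{lem}\label{l:enc}\emph{[Encoding]}
Let $\mathfrak S$ be a $\tau$-structure with $\tau_0$-reduct $(F,w)$. There is a model on $F$ in which every $\Code_d$ holds at $w$ and the structure read at $w$ is $\mathfrak S$.
\end{lem}

\begin{proof}
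Let $O$ be the disjoint union of the sorts of $\mathfrak S$ other than $A$. At every world interpret the representing symbols as in $\mathfrak S$. At the world $u$ let $P$ hold of $u$ alone.
\end{proof}

\begin{lem}\label{l:dec}\emph{[Decoding]}
Suppose $\Code_d$ holds at $h$ in a model on $H$, and let $(G,r)$ be the pointed frame read at $h$. If a sentence of depth at most $d$ fails at $r$ in a model on $(G,O')$, then it fails at $h$ in a model on $(H,O')$.
\end{lem}

\begin{proof}
For $u$ at distance at most $d$ from $h$, let $p(u)$ be the unique object satisfying $P$ at $u$. At all these worlds $E$ has the same extension as at $h$. So for $u$ at distance less than $d$, and every agent $a$, the sentence $\pi$ gives
\[
\{p(v):uR_av\}=\{y:E(a,p(u),y)\text{ holds at }h\}.
\]
Also $p(h)=r$, and hence all values of $p$ are worlds of $G$.

Given a model on $(G,O')$, define a model on $(H,O')$ by copying to $u$ the interpretation at $p(u)$. Use arbitrary interpretations where $p$ is undefined. By induction on formulas and the displayed equation, a world $u$ at distance at most $k\le d$ agrees with $p(u)$ on all formulas of depth at most $d-k$, under every valuation.
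\end{proof}

\begin{lem}\label{l:shr}\emph{[Shrinking]}
If $\Lambda$ is complete, $(H,O)\models\Lambda$ and $\emptyset\ne O'\subseteq O$, then $(H,O')\models\Lambda$.
\end{lem}

\begin{proof}
Let $\phi\in\Lambda$ be a sentence of depth $d$, and let $U$ be a unary predicate of objects not in $\phi$. Let $\phi^U$ result from restricting the object quantifiers to $U$. Let $\rho$ be the conjunction of
\[
\exists xU(x),\qquad\forall x\big((U(x)\to\Box U(x))\wedge(\neg U(x)\to\Box\neg U(x))\big),
\]
and the sentences saying that each object-valued constant or function symbol of $\phi$ takes a value in $U$ when its object arguments are in $U$. Put $\phi^\circ:=\Box^{\le d}\rho\to\phi^U$.

Suppose $\phi^\circ$ fails at $w$ in some model. Take the extension of $U$ at $w$ as a new object domain, and restrict the symbols of $\phi$ to it at all worlds within distance $d$. Choosing the remaining interpretations arbitrarily, we get a countermodel to $\phi$ on the same frame. Hence $\phi^\circ$ is valid on $\Fr(\Lambda)$, and $\phi^\circ\in\Lambda$ by completeness.

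Any countermodel to $\phi$ on $(H,O')$ extends to a countermodel to $\phi^\circ$ on $(H,O)$, with $U$ interpreted everywhere as $O'$. So there is none.
\end{proof}

\section{Completeness}

\subsection{Arbitrary Logics}

\begin{defn}{[Countable Compactness]}
A class $\mathcal K$ of pointed frames is \emph{countably compact} if the following holds for every first-order theory $T$ in a countable vocabulary $\tau\supseteq\tau_0$: if each finite subset of $T$ has a model with $\tau_0$-reduct in $\mathcal K$, then so does $T$.
\end{defn}

\begin{thm}\label{t:criterion}\emph{[Compactness Criterion]}
A normal logic $\Lambda$ is strongly complete iff it is complete and $\Pt(\Lambda)$ is countably compact.
\end{thm}

\begin{proof}
Let $\Lambda$ be strongly complete, and hence complete. Suppose each finite subset of $T$ has a model with reduct in $\Pt(\Lambda)$. By Lemma \ref{l:enc}, the set
\[
\{\Code_d:d<\omega\}\cup\{\sigma^\#:\sigma\in T\}
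\]
is $\Lambda$-consistent. So it holds at a world $h$ of a model on a frame for $\Lambda$. The structure read at $h$ satisfies $T$, and its reduct lies in $\Pt(\Lambda)$ by Lemma \ref{l:dec}.

Conversely, let $\Gamma$ be $\Lambda$-consistent. By completeness it is finitely satisfiable on $\Fr(\Lambda)$. Apply countable compactness to its standard translation, with free variables read as constants. Then $\Gamma$ is satisfied at $w$ in a model on some $F$ with $(F,w)\in\Pt(\Lambda)$. It remains satisfied in the submodel generated by $w$. The frame of this submodel validates $\Lambda$: if a sentence $\phi\in\Lambda$ could fail at distance $k$ from $w$, then $\Box^k\phi\in\Lambda$ could fail at $w$.
\end{proof}

\subsection{Logics with the Countable Domain Property}

Say that a $\tau_0$-sentence \emph{separates} a sentence $\phi\in\Lambda$ if it is true in every member of $\Pt(\Lambda)$, and false in every $(G,v)$ such that $\phi$ fails at $v$ in some model on $G$.

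\begin{lem}\label{l:sep}\emph{[Separation]}
Let $\Lambda$ be complete and have the countable domain property. Suppose that some sentence $\phi\in\Lambda$ is not separated by any first-order sentence. Then:
\begin{enumerate}
\item some $\Lambda$-consistent set is not satisfiable on any $(H,O)\models\Lambda$;
\item $\Lambda$ is $\Pi^0_2$-hard under many-one reductions.
\end{enumerate}
\end{lem}

\begin{proof}
Let $d$ be the depth of $\phi$. For each $n$ there are $(F_n,w_n)\in\Pt(\Lambda)$ and $(G_n,v_n)$ which agree on all sentences of quantifier rank at most $n$, with $\phi$ false at $v_n$ in some model on $G_n$. Indeed, agreement up to rank $n$ has finitely many equivalence classes, each defined by a sentence. If there were no such pair, the disjunction of the sentences defining the classes that meet $\Pt(\Lambda)$ would separate $\phi$.

Extend $\tau_0$ by sorts $W',A',O',I,J$ and finitely many symbols, and let $\beta$ be a first-order sentence expressing the following.
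\begin{itemize}
\item $(W',A',R')$ and $O'$ carry an interpretation of the symbols of $\phi$ under which $\phi$ fails at a world $r'$.
\item $I$ is a linear order with a greatest element, in which every element that is not least has an immediate predecessor.
\item Each $j\in J$ indexes a sort-preserving partial isomorphism $f_j$ from $(W,A,R)$ to $(W',A',R')$ with $f_j(r)=r'$. Each $i\in I$ indexes a nonempty set $J_i\subseteq J$.
\item Let $i'$ immediately precede $i$, and let $j\in J_i$. For each element of $W$ or $A$, some $f_{j'}\supseteq f_j$ with $j'\in J_{i'}$ has it in its domain. For each element of $W'$ or $A'$, some such $f_{j'}$ has it in its range.
\end{itemize}
The indexing is done by relations on $J\times W\times W'$, $J\times A\times A'$ and $I\times J$. We use two facts.
\begin{enumerate}
\item[(A)] For every $n$, $\beta$ has a model with reduct $(F_n,w_n)$ and $|I|=n+1$. This is Fra\"iss\'e's characterization of agreement up to rank $n$.
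\item[(B)] In a countable model of $\beta$ with $I$ infinite, $(W,A,R,r)\cong(W',A',R',r')$. For the iterated predecessors of the greatest element form an infinite descending sequence, along which a back-and-forth construction exhausts both frames.
\end{enumerate}

Let $\iota$ say that a new binary relation is a strict linear order of $I$ without a last element. We claim that
\begin{equation}\label{e:fin}
\neg(\Code_d\wedge\beta^\#\wedge\iota^\#)\in\Lambda .
\end{equation}
Otherwise the conjunction holds at a world $h$ of a model on some $(H,O)\models\Lambda$ with $A$ and $O$ countable. The structure read at $h$ is then countable, and its sort $I$ is infinite. Let $(G,r)$ be its $\tau_0$-reduct. By (B), $\phi$ fails at $r$ in a model on $(G,O')$, where $O'\subseteq O$. By Lemma \ref{l:dec}, $\phi$ fails on $(H,O')$. This contradicts Lemma \ref{l:shr}, and (\ref{e:fin}) follows.

Since the new relation in $\iota$ can be reinterpreted freely, (\ref{e:fin}) gives:
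\begin{enumerate}
\item[(C)] If $\Code_d\wedge\beta^\#$ holds at $h$ in a model on any $(H,O)\models\Lambda$, then the sort $I$ read at $h$ is finite.
\end{enumerate}

For part 1, take $\Code_d$, $\beta^\#$ and the sentences $(|I|\ge n)^\#$ for all $n$. This set is $\Lambda$-consistent by (A) and Lemma \ref{l:enc}. By (C) it is not satisfiable on any $(H,O)\models\Lambda$.

For part 2, let $\delta(m,k)$ be an arithmetical formula with bounded quantifiers. Let $\gamma_\delta$ say that a further sort is a model of $\mathrm{PA}^-$, the finitely axiomatized theory of nonnegative parts of discretely ordered rings; that it has an element $c$ with $\neg\exists k\,\delta(c,k)$; and that a further relation injects the predecessors of $c$ into $I$. We show that
\[
\mathbb N\models\forall m\exists k\,\delta(m,k)\quad\text{iff}\quad
\neg(\Code_d\wedge\beta^\#\wedge\gamma_\delta^\#)\in\Lambda .
\]
If $m$ is a counterexample to the left side, expand a model given by (A) with $n\ge m$, using $\mathbb N$ and $c=m$. Lemma \ref{l:enc} shows that the right side fails.

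If the right side fails, the conjunction is satisfiable on a frame for $\Lambda$. By (C), $c$ has finitely many predecessors, so it is a standard number. The standard numbers form an initial segment of any model of $\mathrm{PA}^-$, so bounded formulas about them keep their truth values. Hence $\mathbb N\models\neg\exists k\,\delta(c,k)$, and the left side fails.

The formula on the right is computable from $\delta$, which proves part 2.
\end{proof}

This brings us to the main result.

\begin{thm}\label{t:main}\emph{[Frame Class Theorem]}
Let $\Lambda$ be a complete logic with the countable domain property, for instance the logic of any class of countable frames. The following are equivalent.
\begin{enumerate}
\item[(a)] Every $\Lambda$-consistent set is satisfiable on some $(F,O)\models\Lambda$.
\item[(b)] $\Lambda$ is strongly complete.
\item[(c)] $\Lambda$ is strongly complete for the class of its countable frames.
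\item[(d)] $\Lambda$ is the logic of some elementary class.
\item[(e)] $\Fr(\Lambda)$ is elementary.
\end{enumerate}
If these conditions fail, $\Lambda$ is $\Pi^0_2$-hard. If $\Lambda$ is recursively enumerable, they all hold, and $\Fr(\Lambda)$ has a recursive first-order axiomatization.
\end{thm}

\begin{proof}
Completeness gives (e)$\Rightarrow$(d), Proposition \ref{p:el} gives (d)$\Rightarrow$(c), and the implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate.

If every sentence $\phi\in\Lambda$ is separated by some $\sigma_\phi$, then the sentences $\forall r\,\sigma_\phi$ define $\Fr(\Lambda)$. So if (e) fails, Lemma \ref{l:sep} applies: (a) fails and $\Lambda$ is $\Pi^0_2$-hard.

Now let $\Lambda$ be recursively enumerable. It is not $\Pi^0_2$-hard, so all its sentences are separated and (a)--(e) hold. Consider the recursively enumerable set of $\tau_0$-sentences
\[
\Sigma=\{\sigma:(\Code_d\to\sigma^\#)\in\Lambda\text{ for some }d\}.
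\]
Its members are true throughout $\Pt(\Lambda)$ by Lemma \ref{l:enc}. If $\sigma\notin\Sigma$, then $\{\Code_d:d<\omega\}\cup\{\neg\sigma^\#\}$ is consistent, and (b) and Lemma \ref{l:dec} give a member of $\Pt(\Lambda)$ falsifying $\sigma$. Thus $\Sigma$ is the first-order theory of $\Pt(\Lambda)$. It contains all the $\sigma_\phi$, so $\{\forall r\,\sigma:\sigma\in\Sigma\}$ defines $\Fr(\Lambda)$. Craig's trick turns this into a recursive set of axioms.
\end{proof}

\section{Applications of the Frame Class Theorem}

Fine \cite{Fine} proved that the propositional modal logic of an elementary class is canonical. The converse is false for propositional logics \cite{GHV}. For complete term-modal logics it is true.

\begin{cor}\emph{[Canonicity and Correspondence]}
Let $\Lambda$ be complete.
\begin{enumerate}
\item If $\Lambda$ is canonical, then $\Fr(\Lambda)$ is elementary.
\item If $\Lambda$ is recursively enumerable and has the countable domain property, and $\Fr(\Lambda)$ is defined by finitely many modal formulas, then $\Fr(\Lambda)$ is defined by one first-order sentence.
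\end{enumerate}
\end{cor}

\begin{proof}
A canonical logic has the countable domain property and satisfies (a). For part 2, let $\phi$ be the conjunction of the universal closures of the defining formulas. Then $\phi\in\Lambda$ by completeness. Lemma \ref{l:sep} supplies a sentence $\sigma$ separating $\phi$, and $\forall r\,\sigma$ defines $\Fr(\Lambda)$.
\end{proof}

The example from the introduction shows that the bound $\Pi^0_2$ cannot be raised. The logic of all frames with finitely many agents is the intersection of the uniformly recursively enumerable logics of $n$-agent frames. So it is $\Pi^0_2$, and it has the countable domain property. Its frames are exactly those with finitely many agents, since it denies that any binary relation is a strict linear order of the agents without a last element. This class is not elementary, so the logic is $\Pi^0_2$-complete.

The freedom of the object domain also matters. Take the formulas valid on all pairs $(F,O)$ with one agent, one object, and a finite strict partial order of worlds. This logic is a notational variant of the propositional logic $\mathbf{GL}$, which is decidable and is not strongly complete \cite{BRV}.

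For transitive logics we can dispense with both countability and effectiveness. Let $L$ be a normal propositional modal logic. For $\alpha(p_1,\dots,p_k)\in L$, write $\alpha^x(\psi_1,\dots,\psi_k)$ for the result of replacing the box by $K_x$ and each $p_j$ by $\psi_j$. Let $\TM.L$ be the least normal logic containing all formulas $\forall x\,\alpha^x(\psi_1,\dots,\psi_k)$, with or without one of the axioms $\mathbf N_n$. Its frames are those in which each $(W,R_a)$ validates $L$ and, if $\mathbf N_n$ is present, $|A|=n$.

\begin{thm}\label{t:k4}\emph{[Extensions of $\mathbf{K4}$]}
Let $L\supseteq\mathbf{K4}$. If $\TM.L$ is complete, then the Kripke frames for $L$ form an elementary class, and $\TM.L$ is strongly complete for the class of its countable frames.
\end{thm}

\begin{proof}
An isomorphism-closed class is elementary if it is closed under ultraproducts and its complement is closed under ultrapowers \cite[Section 6.1]{CK}. For the frames of $L$ the second condition follows from \L o\'s's theorem. We prove the first. The remaining assertion then follows from Proposition \ref{p:el}.

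Suppose that $G$ is an ultraproduct of frames for $L$, with transitive relation $S$, and that a propositional valuation $V$ falsifies $\alpha\in L$ at a point $r$. Let $d$ be the depth of $\alpha$, and put $W=\{r\}\cup\{u:rSu\}$. Call a subset of $G$ \emph{internal} if it is an ultraproduct of subsets of the factors. Sets definable with parameters are internal, and the internal sets form a Boolean algebra. By \L o\'s's theorem, every valuation by internal subsets of $W$ makes $L$ true throughout the generated subframe $(W,S)$.

Define a model $M$ with worlds $W$, objects $O=W$, and agents $1,\dots,n$, taking $n=1$ if no $\mathbf N_n$ is present. Every agent has the relation $S$. At the world $u$, let $P$ hold of $u$ alone, let $U_W$ hold of everything, and let $E(a,x,y)$ mean $xSy$. For each letter $p_j$ of $\alpha$, let a unary predicate $Q_j$ have extension
\[
V(p_j)\cap W\ \text{ at the world }r,\qquad\emptyset\ \text{ at every other world}.
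\]
All other relation symbols are empty. Constants and function symbols always take the value $r$ or the agent $1$, according to sort.

\medskip\noindent\textbf{$\TM.L$ is true throughout $M$.}
Put $C=\{r\}\cup\{u\in W:uSr\}$ and $B=W\setminus C$. By transitivity $B$ is closed under $S$. Fix formulas $\psi_1,\dots,\psi_k$, a valuation of their variables, and a world $u$. Let $V'$ assign to $p_1,\dots,p_k$ the truth sets of these formulas in $M$. It suffices to show that every member of $L$ in these letters is true at $u$ under $V'$.

At the worlds of $B$ all $Q_j$ are empty, and the other symbols are first-order definable in $(G,r)$. Quantifiers over agents amount to finite conjunctions. By the standard translation, each $V'(p_j)\cap B$ is therefore definable with parameters in $G$, and so is internal. If $C=\{r\}$, then $V'$ is internal and we are done.

Otherwise every point of $C$ sees all of $W$. Choose a finite $Y\subseteq C$ which realizes every pattern of truth values of $p_1,\dots,p_k$ occurring in $C$, and which contains $u$ if $u\in C$. Let $V''$ agree with $V'$ on $B\cup Y$, and give all points of $C\setminus Y$ the pattern of one fixed point of $Y$. Then $V''$ is internal. Relate each point of $B$ to itself, and relate $v\in C$ to $v'\in C$ when the $V'$-pattern of $v$ is the $V''$-pattern of $v'$. This is a bisimulation, because the same patterns occur in $C$ under both valuations. It relates $u$ to itself, which proves the claim.

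\medskip\noindent\textbf{$M$ satisfies a sentence that no frame for $\TM.L$ admits.}
Let $\sigma$ be the first-order sentence saying that, for some agent $a$, the formula $\alpha$ is false at $r$ in the Kripke model with relation $R_a$ and valuation $p_j\mapsto Q_j$. Then $\Code_d\wedge\sigma^\#$ holds at $r$ in $M$, so it is $\TM.L$-consistent. Suppose it holds at a world of a model on a frame $H$. On the pointed frame read there, the axiom
\[
\forall x\,\alpha^x(\exists yQ_1(y),\exists yQ_2(y),\dots)
\]
can be falsified. This axiom has depth $d$, so by Lemma \ref{l:dec} it is not valid on $H$. Thus a consistent sentence is satisfiable on no frame for $\TM.L$, contradicting completeness.
\end{proof}

\section{Countability Revisited}

We now show that the countable domain property is needed for both conclusions of Theorem \ref{t:main}.

\subsection{A Strongly Complete System Beyond the Elementary Classes}

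For agent variables write $x<y$ for $\dia x\dia y\top$. Let $\Lin$ say that $<$ is a strict linear order of the agents without endpoints. Let $\TM.\mathbf{Cf}$ be the least normal logic containing the following schemas, in which $\phi$ may have parameters:
\[
\begin{array}{ll}
(\mathbf{Det})&\dia x\phi\to K_x\phi\\[2pt]
(\mathbf{Dep})&K_xK_yK_z\bot\\[2pt]
(\mathbf{Cf})&\Lin\wedge\forall x\,\exists y\,\forall y'{<}y\ \phi(x,y')\ \to\
\exists y\,\forall y'{<}y\ \forall x\,\exists x'{>}x\ \phi(x',y').
\end{array}
\]
Let $\mathcal C_{\mathrm{cf}}$ consist of the frames in which each $R_a$ is a partial function, there is no path of three steps, and at each world satisfying $\Lin$ the order $<$ has a countable cofinal subset but no countable coinitial subset.

The schema $\mathbf{Cf}$ and the chain construction below are adapted from Shelah's treatment of cofinality quantifiers \cite{She}; see also \cite{CZ}.

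\begin{thm}\label{t:cof}\emph{[Completeness of $\TM.\mathbf{Cf}$]}
The logic $\TM.\mathbf{Cf}$ is sound and strongly complete for $\mathcal C_{\mathrm{cf}}$. It lacks the countable domain property, so it is neither canonical nor the logic of an elementary class.
\end{thm}

\begin{proof}
\textbf{Soundness.} Only $\mathbf{Cf}$ needs comment. Assume its antecedent, and let $\{x_k:k<\omega\}$ be cofinal. Choose $y_k$ such that $\phi(x_k,y')$ holds for all $y'<y_k$. The $y_k$ are not coinitial, and any $y$ below all of them witnesses the consequent.

\medskip\noindent\textbf{Completeness.}
By Proposition \ref{p:can}, a consistent set $\Gamma$ is satisfied at a world $w$ of a model $M$ with countable domain, throughout which the logic is true. Let $\mathfrak A$ be the two-sorted structure on $(A,O)$ having, for each formula $\phi(\bar x)$, the relation $[\phi]$ that $\phi$ defines at $w$. Each first-order formula is equivalent in $\mathfrak A$, and hence in its elementary extensions, to some $[\phi]$.

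For a tuple $s=(a_1,\dots,a_k)$ of agents, write $s\Vdash\phi(\bar b)$ for
\[
[\dia{x_1}\cdots\dia{x_k}\phi](s,\bar b),
\]
where the $x_i$ are fresh. Call $s$ \emph{live} if $s\Vdash\top$. By $\mathbf{Det}$ and induction on $k$, all endpoints of paths in $M$ from $w$ labelled by $s$ satisfy the same formulas under every valuation. So in $\mathfrak A$ the empty tuple is live, initial segments of live tuples are live, live tuples have length at most two, and for live $s$:
\begin{itemize}
\item $s\Vdash$ commutes with connectives and quantifiers, and $s\Vdash b=b'$ iff $b=b'$;
\item given values for its variables, each term $t$ has a unique \emph{value} $b$ with $s\Vdash t=b$, and arguments of function symbols and of atomic formulas may be replaced by their values;
\item if $t$ has value $a$, then $s\Vdash K_t\phi$ iff either $sa$ is not live or $sa\Vdash\phi$.
\end{itemize}
Every instance of these assertions is first-order, so they hold in every $\mathfrak B\succeq\mathfrak A$.

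Define a model $M(\mathfrak B)$ on the domain of $\mathfrak B$. Its worlds are the live tuples, $sR_as'$ means $s'=sa$, and the symbols are interpreted at $s$ according to $s\Vdash$. By induction, truth in $M(\mathfrak B)$ coincides with $\Vdash$. So $\Gamma$ is satisfied at the empty tuple. At every other world $<$ is empty and $\Lin$ fails. If $\Lin$ fails at $w$ too, then $M(\mathfrak A)$ is based on a frame in $\mathcal C_{\mathrm{cf}}$. Assume therefore that $\Lin$ holds at $w$.

We claim that every countable $\mathfrak B\succeq\mathfrak A$ has a countable elementary extension with an agent below all the old agents and no agent above them all. Let $T$ be the elementary diagram of $\mathfrak B$ together with $c<a$ for all old agents $a$, where $c$ is a new constant. A formula $\chi(c)$ with parameters in $\mathfrak B$ is consistent with $T$ iff $\chi$ defines a coinitial set in $\mathfrak B$. By the omitting types theorem, it suffices to show that no $\psi(z,c)$ consistent with $T$ implies, modulo $T$, all the formulas $a<z$.

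Suppose $\psi$ does, and put $\phi(x,y):=\forall z(\psi(z,y)\to x<z)$. For each $a$, the formula $\neg\phi(a,c)$ is inconsistent with $T$. So $\phi(a,y')$ holds in $\mathfrak B$ for all sufficiently small $y'$. By $\mathbf{Cf}$, which transfers from $\mathfrak A$ to $\mathfrak B$, for all sufficiently small $y'$ there are cofinally many $x'$ with $\phi(x',y')$. For such $y'$, the formula $\psi(z,y')$ has no solution. Then $\exists z\,\psi(z,c)$ is inconsistent with $T$, a contradiction. The claim follows.

Iterate the claim $\omega_1$ times from $\mathfrak A$, taking unions at limits, and let $\mathfrak B$ be the union of the chain. The agents of $\mathfrak A$ are cofinal in $\mathfrak B$. Each countable set of agents lies in a member of the chain, and so has a strict lower bound. Thus $M(\mathfrak B)$ is based on a frame in $\mathcal C_{\mathrm{cf}}$.

\medskip\noindent\textbf{Countable domains.}
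Order a set of agents as the reverse of $\omega_1$ followed by $\omega$. Take as worlds the empty tuple, all $(a)$, and all $(a,b)$ with $a$ below $b$, and let $R_a$ append $a$ where possible. This frame is in $\mathcal C_{\mathrm{cf}}$ and satisfies $\Lin$ at its root. So $\neg\Lin$ is not a theorem.

Now suppose $\Lin$ holds at a world of a frame with countably many agents. Choose an increasing cofinal sequence $(a_k)$ and a decreasing coinitial sequence $(b_k)$. Let $k(x)$ be the least $k$ with $x\le a_k$, and interpret a binary relation $Q(x,y)$ at that world as $y<b_{k(x)}$. For $\phi=Q$ the antecedent of $\mathbf{Cf}$ holds. Given any $y'$, choose $k$ with $b_k<y'$. Then $Q(x',y')$ fails for all $x'>a_k$, so the consequent fails. This works over any $O$, so the countable domain property fails. Proposition \ref{p:el} gives the rest.
\end{proof}

\subsection{An Enumerable Logic That Is Only Weakly Complete}

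Put $\beth_0(\mu)=\mu$, $\beth_{k+1}(\mu)=2^{\beth_k(\mu)}$ and $\beth_\omega(\mu)=\sup_k\beth_k(\mu)$. Infinite sets $X_0,\dots,X_n$ are \emph{far apart} if $|X_i|\ge\beth_\omega(|X_{i+1}|)$ for all $i<n$. The next lemma is Vaught's theorem on cardinals far apart \cite{Vau}, in a form for several predicates. We include the usual proof by partitions, since we need its uniformity.

\begin{lem}\label{l:far}\emph{[Cardinals Far Apart]}
Let $T$ be a countable first-order theory with unary predicates $X_0,\dots,X_n$. If every finite subset of $T$ has a model in which these are far apart, then so does $T$. For finite $T$, the nonexistence of such a model is recursively enumerable, uniformly in $T$ and $n$.
\end{lem}

\begin{proof}
Treat sorts as predicates, and add Skolem functions with their axioms. Given infinite cardinals $\kappa_0,\dots,\kappa_n$, add constants $c^i_\xi$ for $i\le n$ and $\xi<\kappa_i$. Extend $T$ to $T^*$ by saying that for each $i$ the $c^i_\xi$ are distinct members of $X_i$, and by adding all sentences
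\[
X_j\big(t(\bar c_0,\dots,\bar c_n)\big)\to
t(\bar c_0,\dots,\bar c_i,\dots,\bar c_n)=t(\bar c_0,\dots,\bar c_i',\dots,\bar c_n).
\]
Here $i<j$, $t$ is a term of the Skolem language, each $\bar c_l$ is a tuple of constants $c^l_\xi$ with increasing indices, and $\bar c_i'$ is another such tuple of the same length as $\bar c_i$. Consistency of $T^*$ does not depend on the $\kappa_i$, since the constants in a finite subset can be renamed in an order-preserving way. We prove two implications, which give both assertions; for the second assertion take all $\kappa_i=\omega$ and search for a contradiction in $T^*$.

First, if $T^*$ is consistent, then $T$ has a model with the $X_i$ far apart. Choose the $\kappa_i$ far apart, and take the Skolem hull of the constants in a model of $T^*$. In a term denoting an element of $X_j$, the tuples $\bar c_0,\dots,\bar c_{j-1}$ can be replaced, one at a time, by the initial tuples of the same lengths. Hence $|X_j|=\kappa_j$ in the hull.

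Second, if each finite subset of $T$ has a model with the $X_i$ far apart, then $T^*$ is consistent. Fix such a model with Skolem functions, well-order each $X_i$, and fix finitely many terms $t$. By adding dummy variables, assume that each of their $n+1$ blocks of variables has length $k\ge1$. We choose sets $Y_i\subseteq X_i$ of order type $\omega$, for $i=0,\dots,n$ in turn. For $i<n$ put
\[
Z_i=Y_0\cup\dots\cup Y_{i-1}\cup X_{i+1}\cup\dots\cup X_n,\qquad\mu=|Z_i|=|X_{i+1}|.
\]
Colour an increasing $k$-tuple from $X_i$ by recording, for each chosen term and each choice of the other arguments from $Z_i$, the value of the term if it lies in $Z_i$, and a fixed marker otherwise. There are at most $\lambda=2^\mu$ colours. The Erd\H os--Rado theorem $\beth_{k-1}(\lambda)^+\to(\lambda^+)^k_\lambda$ supplies a homogeneous $Y_i$. Choose $Y_n$ arbitrarily. Interpreting $c^i_0,c^i_1,\dots$ by the increasing enumeration of $Y_i$ satisfies the displayed axioms for the chosen terms. So $T^*$ is finitely satisfiable.
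\end{proof}

Let $\mathcal C_n$ be the class of one-agent frames of the following form. The worlds are partitioned into far apart sets $X_0,\dots,X_n$, and $w\in X_i$ sees exactly the worlds other than itself in $X_i\cup X_{i+1}$, where $X_{n+1}=\emptyset$. Put $\mathcal C_\omega=\bigcup_n\mathcal C_n$.

\begin{thm}\label{t:far}\emph{[Uncountable Frames]}
The logics $\Log(\mathcal C_1)$ and $\Log(\mathcal C_\omega)$ are recursively enumerable. The first is strongly complete but is not the logic of an elementary class. The second is not strongly complete.
\end{thm}

\begin{proof}
Apply Lemma \ref{l:far} to standard translations, together with the first-order description of the relation in terms of the $X_i$. This shows that $\Log(\mathcal C_n)$ is strongly complete for $\mathcal C_n$, and is recursively enumerable uniformly in $n$. A formula of depth $d$ that fails at a world in $X_i$ still fails there when only $X_i,\dots,X_{\min(n,i+d)}$ are retained. So it belongs to $\Log(\mathcal C_\omega)$ iff it belongs to $\Log(\mathcal C_m)$ for all $m\le d$. Hence $\Log(\mathcal C_\omega)$ is recursively enumerable.

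Take binary relation symbols $\approx,S,S'$ on objects. Let $\nu$ be the conjunction of ``$\approx$ is an equivalence relation'', $\Box\exists xP(x)$, and the universal closures of
\[
\Diamond(P(x)\wedge P(y))\to x\approx y,\qquad
x\approx y\to\Box(P(x)\to\Box\neg P(y)).
\]
Put
\[
\Suc(x):=\Diamond P(x),\qquad
\Low(x):=\exists z\big(P(z)\wedge\Diamond(P(x)\wedge\Box\neg P(z))\big).
\]
Let $\Inj_S(\phi,\psi)$ be the conjunction of
\begin{gather*}
\forall x\big(\phi(x)\to\exists y(\psi(y)\wedge S(x,y))\big),\\
\forall x\,x'\,y\,y'\big(S(x,y)\wedge S(x',y')\wedge y\approx y'\to x\approx x'\big).
\end{gather*}

We claim that $\theta:=\nu\to\neg\Inj_S(\Suc,\Low)$ is valid on $\mathcal C_\omega$. Suppose it fails at $w\in X_i$. For each $u\in X_i\setminus\{w\}$ choose $x_u$ satisfying $P$ at $u$, and then $y_u$ with $\Low(y_u)$ and $S(x_u,y_u)$ at $w$. Now $P(y_u)$ holds at a successor $v_u$ of $w$ that does not see $w$, so $v_u\in X_{i+1}$. If $v_u=v_{u'}$, then $y_u\approx y_{u'}$, and so $x_u\approx x_{u'}$. The last conjunct of $\nu$ then says that $u$ does not see $u'$, whence $u=u'$. We have injected $X_i\setminus\{w\}$ into $X_{i+1}$, which is impossible.

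By a \emph{named model} on a frame in $\mathcal C_\omega$ we mean one in which $O=W$, $P$ holds at $u$ of $u$ alone, and $\approx$ is equality. In it $\nu$ holds everywhere. At $w\in X_i$, $\Suc$ defines the set of successors of $w$, and $\Low$ defines $X_{i+1}$.

\medskip\noindent\textbf{The logic $\Log(\mathcal C_1)$.}
Let $\zeta$ say that a new relation $\prec$ is transitive, that $x\prec y$ implies $x\not\approx y$, that $\Low$ is nonempty, and that each member of $\Low$ has a $\prec$-successor in $\Low$. Then $\nu\wedge\zeta$ is satisfiable in a named model on a frame in $\mathcal C_1$.

Suppose $\nu\wedge\zeta$ holds at a world of any model with $O$ countable. Infinitely many $\approx$-classes meet $\Low$ there, so there is an injection $e$ from the set of all classes into the set of classes meeting $\Low$. Reinterpret $S(x,y)$ as $y\in e([x])$. Then $\theta$ fails. So $\Log(\mathcal C_1)$ lacks the countable domain property, and by Proposition \ref{p:el} it is not the logic of an elementary class.

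\medskip\noindent\textbf{The logic $\Log(\mathcal C_\omega)$.}
Put $\chi_z(x):=\Diamond(P(z)\wedge\Diamond P(x))$ and
\[
\eta:=\forall x\forall y(x\approx y\leftrightarrow x=y)\wedge
\exists z\big(\Diamond P(z)\wedge\Inj_{S'}(\chi_z,\Low)\big).
\]
Let $\Gamma=\{\Box^k(\nu\wedge\eta):k<\omega\}$. In a named model on a frame in $\mathcal C_n$, we can make $\eta$ true at every $w\in X_i$ with $i<n$: choose $z\in X_{i+1}$, and let $S'$ at $w$ inject the successors of $z$ into $X_{i+1}$. Then $\Box^k(\nu\wedge\eta)$ holds on $X_0$ for all $k<n$. So $\Gamma$ is consistent.

Suppose $\Gamma$ holds at a world of a model on a frame validating $\theta$, and let $w$ be reachable from that world. Since $S$ may be reinterpreted freely, $\theta$ gives $|\Low^w|<|\Suc^w|$, where the superscript denotes the extension at $w$. By $\eta$, some successor $v$ of $w$ has $|\Suc^v|\le|\Low^w|$. Repeating this yields an infinite descending sequence of cardinals, a contradiction.
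\end{proof}

The first example also answers the question in \cite[footnote 1]{RS}. That paper works with one modality, no equality, and expanding domains.

\begin{cor}\label{c:rs}\emph{[Expanding Domains]}
In the setting of \cite{RS}, there is a recursively enumerable, Kripke complete, normal predicate modal logic that is not the logic of any class of frames defined by a set of first-order sentences.
\end{cor}

\begin{proof}
Take the logic of $\mathcal C_1$ in that setting. It is recursively enumerable by Lemma \ref{l:far}, applied to the standard translation for expanding domains. The formulas $\nu,\zeta,\theta$ contain no equality. The worlds of each $X_i$ see one another and so have the same domain. Thus the objects $x_u$ chosen above exist at $w$, and the proof that $\theta$ is valid is unchanged. If the logic were determined by an elementary class, $\nu\wedge\zeta$ would hold in a countable model on a frame of that class. Reinterpreting $S$ as above would falsify $\theta$ on that frame.
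\end{proof}

\section{Conclusion}

The Canonical Class Theorem can be strengthened from models to frames exactly for the complete logics whose pointed frames are countably compact. For complete logics with the countable domain property, this amounts to first-order definability of their frames, and it follows from recursive enumerability alone. For the logics $\TM.L$ with $L\supseteq\mathbf{K4}$, it follows from weak completeness alone. In general, strong completeness extends further than either canonicity or first-order definability, as $\TM.\mathbf{Cf}$ shows. We have not determined whether transitivity can be dropped from Theorem \ref{t:k4}.

\end{document}
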